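# The Price of Markov Disentanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Peng (2025) showed that Markov entanglement controls the error of value decomposition. For index policies in an $N$-agent restless bandit, they bounded the entanglement of each agent by $O(1/\sqrt N)$ and the decomposition error by $O(\sqrt N)$. We determine how far these rates can be improved by changing the policy, and at what cost.

For almost every restless bandit, the least reward lost by an anonymous policy with total entanglement at most $\varepsilon$ is $(\kappa+o(1))\sqrt{N\log(N/\varepsilon^2)}$, with an explicit constant $\kappa>0$. This holds for $\varepsilon$ between a large constant and $o(\sqrt N)$. When $\varepsilon$ falls below a small constant, the loss jumps to $\Theta(N)$. The same law governs the decomposition error of local TD learning, in the worst case over rewards.

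In particular, there are asymptotically optimal policies with entanglement $O(1/N)$ per agent and decomposition error $O(1)$, without any global attractor assumption. The lower bounds follow from a rigidity theorem: local TD learning is accurate only if the policy makes the fluctuations of the population unpredictable.

## 1. Introduction

A standard way to evaluate a policy in a large multi-agent system is to let each agent run temporal-difference (TD) learning on its own trajectory, and then add the results:

$$Q(x_1,\dots,x_N)\approx\sum_{i=1}^N q(x_i).$$

Here $x_i$ is the state-action pair of agent $i$. Each agent treats its trajectory as an autonomous Markov chain. A shared budget makes this inaccurate, because an agent's chance of being served tomorrow depends on where the others are today.

Chen and Peng (2025) measure this dependence by the *Markov entanglement* $E_i$ of each agent. They prove that the decomposition error is $O(\sum_iE_i)$. For non-degenerate index policies with a uniform global attractor, they also prove $E_i=O(1/\sqrt N)$. At the other extreme, spending the budget uniformly at random creates no entanglement, but typically loses reward of order $N$ per period.

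Entanglement therefore depends on the policy, and one can pay to reduce it. How weakly entangled can a good policy be?

### 1.1 This Paper

We answer this question for restless bandits with an exact budget. We mainly consider *anonymous* policies, which ignore the labels of the agents. Index policies with uniform tie-breaking are anonymous. The *gap* of a policy is its loss in total reward per period against the optimal policy.

**An exact trade-off.** Our main result is Theorem 1.

> **The price of disentanglement.** For almost every instance, the least gap of an anonymous policy with $\sum_iE_i\le\varepsilon$ is
> $$\begin{cases}(\kappa+o(1))\sqrt{N\log(N/\varepsilon^2)}&\text{if }C_0\le\varepsilon=o(\sqrt N),\\[2pt] \Theta(N)&\text{if }0\le \varepsilon\le c_0.\end{cases}$$
> The same holds when $\varepsilon$ bounds the decomposition error.

This has three consequences for anonymous policies.

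1. The rates of Chen and Peng cannot be improved by any policy with gap $O(\sqrt N)$.
2. With gap $O(\sqrt{N\log N})$, both rates improve by a factor of $\sqrt N$.
3. Any further improvement in order costs a linear gap.

**A construction and its converse.** The upper bound uses a *deadbeat* policy, which allocates the budget so that the expected next configuration is always the same (Theorem 2). Conversely, every near-optimal anonymous policy with small decomposition error is nearly deadbeat (Theorem 3). It follows that "immediate reward plus a constant" approximates $Q$ as well as local TD learning does, in the worst case over rewards and up to constants (Corollary 2).

**Arbitrary policies.** The construction needs actions that affect transitions. We give a two-state instance where they do not. There, every asymptotically optimal stationary policy, anonymous or not, has total entanglement $\Omega(\sqrt{N/\log N})$ (Theorem 4).

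### 1.2 Other Related Work

The closest work is Chen and Peng (2025), whose definitions we use. We know of no earlier trade-off between entanglement and reward. Lagrangian and linear programming methods give other additive approximations (Whittle 1988, Adelman and Mersereau 2008). Our lower bounds concern entanglement and local TD learning, and do not apply to those methods.

Much work studies the gap alone. Index policies are asymptotically optimal under a global attractor condition (Weber and Weiss 1990), and their gap can be exponentially small (Gast et al. 2023, 2024). Hong et al. (2024, 2026) obtain small gaps from locally linear controls without a global attractor. Near equilibrium, these policies avoid the actions that the linear relaxation rejects. We show that weak entanglement requires using those actions, and we compute how often.

Several of our tools are known. The recovery step of our policy is the align-and-steer rule of Yan (2024); see also Goldsztajn and Avrachenkov (2024). Budget-preserving randomized rounding appears in Gast et al. (2024). Deadbeat control and observability go back to Kalman (1960), and square-root safety margins are familiar from queueing (Halfin and Whitt 1981). Theorem 4 uses the theorem of Friedgut, Kalai and Naor (2002).

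### 1.3 Notations

Counts are row vectors and functions are column vectors. We write $\|\cdot\|$ for the $\ell_1$ norm of row vectors and its induced operator norm, and $e_k$ for a unit row vector. Expectations are stationary, a prime marks the next period, and $\hat X=X-\mathbb EX$. We put $t^\pm=\max(\pm t,0)$.

Constants $c,C>0$ depend only on the instance and the discount factor, and may change between lines. We always take $N$ large, with a threshold that does not depend on the policy.

## 2. Model

There are $N$ identical agents with states in $\mathcal S=\{1,\dots,d\}$, $d\ge2$, and state-action pairs in $\mathcal X=\mathcal S\times\{0,1\}$. An agent at $x\in\mathcal X$ earns $r(x)$ and moves to state $j$ with probability $P(j\mid x)$, independently of the others. We assume $p:=\min_{x,j}P(j\mid x)>0$. We view $P$ as a $2d\times d$ matrix with blocks $P_0,P_1$, and set $B=P_1-P_0$.

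Exactly $M=\lfloor\alpha N\rfloor$ agents take action 1 in each period, where $0<\alpha<1$. A policy is a stationary randomized rule $\pi(\mathbf a\mid\mathbf s)$ that meets this budget. It is *anonymous* if it is invariant under permutations of the agents. Since $p>0$, the chain $\mathbf x=(x_1,\dots,x_N)$ has a unique stationary law.

Let $Y_x$ count the agents at pair $x$, let $n_j$ count those in state $j$, and put $U_j=Y_{(j,1)}$. Then

$$n'=YP+\xi=nP_0+UB+\xi,\qquad \xi=\sum_i\big(e_{s_i'}-P(\cdot\mid x_i)\big).\tag{1}$$

Given $\mathbf x$, the summands of $\xi$ are independent, centered and bounded. Hence $\mathbb E[\|\xi\|^q\mid\mathbf x]^{1/q}\le C_q\sqrt N$ for every $q\ge1$.

The reward of $\pi$ is $R(\pi)=\mathbb E[Yr]$. Its gap is $\operatorname{Gap}(\pi)=\sup_{\tilde\pi}R(\tilde\pi)-R(\pi)$, where the supremum is over all policies.

### 2.1 Entanglement and Local Q-value Functions

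We use Chen and Peng's measure based on the stationary-weighted agent-wise total variation distance:

$$E_i=\min_{K}\ \frac12\max_{\|f\|_\infty\le1}\mathbb E\Big|\mathbb E[f(x_i')\mid\mathbf x]-(Kf)(x_i)\Big|,\qquad \mathcal E=\sum_{i=1}^NE_i.$$

The minimum is over transition matrices $K$ on $\mathcal X$.

Under an anonymous policy, $E_i=\mathcal E/N$, and all agents have the same local kernel $K^\pi(x,x')=\Pr(x_i'=x'\mid x_i=x)$. We write it as

$$K^\pi(x,(j,1))=P(j\mid x)\theta_j(x),\qquad K^\pi(x,(j,0))=P(j\mid x)(1-\theta_j(x)).\tag{2}$$

Rows of pairs with probability zero are irrelevant, and we set $\theta_j(x)=1/2$ there.

Fix $\gamma\in(0,1)$. For an evaluation reward $f:\mathcal X\to\mathbb R$, the global Q-value is $Q_f(\mathbf x)=\sum_{t\ge0}\gamma^t\,\mathbb E[Y^tf\mid\mathbf x^0=\mathbf x]$. Local TD learning has the fixed point $q_f=(I-\gamma K^\pi)^{-1}f$. The *decomposition error* is

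$$\mathcal D=\max_{\|f\|_\infty\le1}\mathbb E\Big|Q_f(\mathbf x)-\sum_iq_f(x_i)\Big|.$$

Theorem 6 of Chen and Peng (2025) gives

$$\mathcal D\le \frac{4\gamma}{(1-\gamma)^2}\,\mathcal E.\tag{3}$$

So it suffices to prove upper bounds for $\mathcal E$ and lower bounds for $\mathcal D$.

### 2.2 Regular Instances

The usual linear relaxation maximizes $yr$ over $y\ge0$ subject to

$$y_{(j,0)}+y_{(j,1)}=(yP)_j\ \ (j\in\mathcal S),\qquad \sum_xy_x=1,\qquad\sum_jy_{(j,1)}=\alpha.\tag{4}$$

Let $y^*$ be an optimum, and let $\theta^*_j=y^*_{(j,1)}/(y^*P)_j$. For $\theta\in[0,1]^d$, put $P_\theta=P_0+\operatorname{diag}(\theta)B$. Let $H\subset\mathbb R^d$ be the space of row vectors whose coordinates sum to zero.

**Definition 1.** The instance $(P,r,\alpha)$ is *regular* if the following hold.

- **(R1) Non-degeneracy.** The optimum $y^*$ is unique, and it uses both actions in exactly one state $s^*$.
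- **(R2) Controllability.** The map $\delta\mapsto\delta B$ is invertible on $H$. We write $L=-P_0B^{-1}:H\to H$.
- **(R3) Observability.** The vectors $\mathbf 1,\theta^*,P_{\theta^*}\theta^*,\dots,P_{\theta^*}^{d-2}\theta^*$ form a basis of $\mathbb R^d$.
- **(R4) Non-integrality.** Some vector $(e_k-e_l)L$ has a non-integer coordinate.

**Proposition 1.** Lebesgue-almost every instance is regular.

The proof is in Appendix A.

Each state $j\ne s^*$ has one *wrong pair* $o_j$, on which $y^*$ vanishes. Put $W_j=Y_{o_j}$ and $W=\sum_{j\ne s^*}W_j$.

The system (4) has rank at most $d+1$, and the vertex $y^*$ has $d+1$ positive entries. These entries therefore form a basis. So the wrong entries and the budget can be chosen freely, and they determine the other entries affinely. Let $\lambda_j$ be the resulting decrease of $yr$ per unit of $y_{o_j}$. Uniqueness of $y^*$ gives $\lambda_j>0$.

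For every policy, $\mathbb EY/N$ solves (4) with $M/N$ in place of $\alpha$. Hence

$$\|\mathbb EY-Ny^*\|\le C(\mathbb EW+1),\qquad R(\pi)=Ny^*r-\sum_{j\ne s^*}\lambda_j\mathbb EW_j+O(1).\tag{5}$$

## 3. The Price of Disentanglement

Suppose that $n$ changes by $\delta\in H$. By (1), changing $U$ by $\delta L$ leaves the expected next configuration unchanged. This response changes $W_j$ by

$$v_j(\delta)=\begin{cases}(\delta L)_j&\text{if }o_j=(j,1),\\ \delta_j-(\delta L)_j&\text{if }o_j=(j,0).\end{cases}$$

Define $\sigma_j\ge 0$ and $\kappa$ by

$$\sigma_j^2=\sum_{x,k}y^*_xP(k\mid x)\,v_j\big(e_k-P(\cdot\mid x)\big)^2,\qquad \kappa=\sum_{j\ne s^*}\lambda_j\sigma_j.$$

Since $p>0$, we have $\sigma_j=0$ only if $v_j\equiv0$. The vector in (R4) sums to zero, so it has a non-integer coordinate $j\neq s^*$. Thus $\kappa>0$.

**Theorem 1.** Consider a regular instance. Let $\Delta_N(\varepsilon)$ be the infimum of the gap over anonymous policies with $\mathcal E\le\varepsilon$. There are constants $c_0,C_0>0$ such that:

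1. If $C_0\le\varepsilon_N=o(\sqrt N)$, then $\Delta_N(\varepsilon_N)=(\kappa+o(1))\sqrt{N\log(N/\varepsilon_N^2)}$.
2. If $0\le\varepsilon_N\le c_0$, then $\Delta_N(\varepsilon_N)=\Theta(N)$.

Both statements also hold with $\mathcal D$ in place of $\mathcal E$.

Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

**Corollary 1.** On a regular instance, anonymous policies with gap $O(\sqrt N)$ have $E_i=\Omega(1/\sqrt N)$ and $\mathcal D=\Omega(\sqrt N)$.

*Proof.* If $\mathcal D=o(\sqrt N)$ along a subsequence, part 1 gives $\operatorname{Gap}/\sqrt N\to\infty$ along it. The claim for $E_i$ follows from (3). ∎

### 3.1 An Illustrative Example

Patients are either engaged (state 1, reward 1) or disengaged (state 2, reward 0). A platform calls a quarter of them in each period. An engaged patient stays engaged with probability $1/2$, whether called or not. A disengaged patient becomes engaged with probability $3/4$ if called and $1/4$ otherwise. Thus

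$$\mathbb E[n_1'\mid\mathbf x]=\frac N4+\frac{n_1}4+\frac{M-U_1}2.$$

The natural index policy calls disengaged patients first. Under it, a large $n_1$ today predicts less competition for calls tomorrow. This is the source of its entanglement.

To remove the effect, the platform can call $U_1=b+(n_1-\bar n_1)/2$ engaged patients, where $\bar n_1$ is the typical value of $n_1$. These calls earn nothing. The margin $b$ must be large enough that the formula is rarely negative.

Here $L=\frac12I$, $\lambda_1=2/3$ and $\sigma_1^2=7/128$. The instance is regular, and $\kappa=\sqrt{14}/24$.

### 3.2 A Tail Estimate

We use the following consequence of Kolmogorov's exponential bounds (Stout 1974, Theorem 5.2.2). Let $T_N$ be a sum of $N$ independent, centered, uniformly bounded variables with $\operatorname{Var}(T_N)/N\to\sigma^2>0$. If $t_N\to\infty$ and $t_N=o(\sqrt N)$, then $\log\Pr(T_N\le-t_N\sigma\sqrt N)\sim-t_N^2/2$.

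If $\|Y-Ny^*\|=O(N^{3/4})$, then $\operatorname{Var}(v_j(\xi)\mid\mathbf x)/N\to\sigma_j^2$. So for $\sigma_j>0$,

$$\Pr\big(v_j(\xi)\le-t_N\sigma_j\sqrt N\mid\mathbf x\big)=\exp\big(-(1+o(1))\,t_N^2/2\big).\tag{6}$$

This holds along every sequence of such $\mathbf x$, and therefore uniformly. From now on we put

$$z=\sqrt{\log(N/\varepsilon_N^2)},\qquad\text{so that}\qquad\varepsilon_N=\sqrt N\,e^{-z^2/2}.$$

When $1\le\varepsilon_N=o(\sqrt N)$, we have $z\to\infty$ and $z^2\le\log N$.

## 4. Deadbeat Policies Are Weakly Entangled

Choose margins $b_j\in[0,N^{2/3}]$ for $j\neq s^*$. Let $\bar Y/N$ be the solution of (4) with budget $M/N$ and $\bar Y_{o_j}=b_j$. Then $\|\bar Y-Ny^*\|=O(N^{2/3})$, so its other entries are at least $cN$. Let $\bar n$ and $\bar u$ be its state counts and activation counts. They satisfy $\bar nP_0+\bar uB=\bar n$ and $\bar n_j\ge pN$.

> **Algorithm 1: The deadbeat policy $\pi_b$.**
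> 1. Put $\delta=n-\bar n$. Call $n$ *good* if $0\le\bar u+\delta L\le n$.
> 2. If $n$ is good, set $u=\bar u+\delta L$.
> 3. Otherwise, set $\beta=\min_jn_j/\bar n_j$ and $u=\beta\bar u+\frac MN(n-\beta\bar n)$.
> 4. Draw $V$ uniformly from $[0,1)$. Set $U_j=\lfloor V+\sum_{k\le j}u_k\rfloor-\lfloor V+\sum_{k<j}u_k\rfloor$.
> 5. In each state $j$, activate $U_j$ agents chosen uniformly at random.

In both cases $0\le u\le n$ and $\sum_ju_j=M$. The rounding gives $U_j\in\{\lfloor u_j\rfloor,\lceil u_j\rceil\}$, $\mathbb E[U\mid n]=u$ and $\sum_jU_j=M$. So $\pi_b$ is feasible and anonymous.

**Theorem 2.** Assume (R1) and (R2). Let $1\le\varepsilon_N=o(\sqrt N)$, fix $\iota>0$, and take $b_j=(1+\iota)\sigma_jz\sqrt N$. Then

$$\mathcal E(\pi_b)\le C+o(\varepsilon_N),\qquad\operatorname{Gap}(\pi_b)=(1+\iota)\kappa z\sqrt N+O(\sqrt N),$$

where $C$ depends on neither $\iota$ nor $(\varepsilon_N)$.

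### 4.1 Proof of Theorem 2

Steps 1–3 hold for all margins $b_j\in[0,N^{2/3}]$.

**Step 1: Contraction.** On $H$, define $\Lambda(\delta)=N\max_j(-\delta_j/\bar n_j)$. This function is subadditive, and $\|\delta\|/2\le\Lambda(\delta)\le\|\delta\|/p$. Put

$$Z=\Lambda(\delta)\mathbb 1\{n\text{ is not good}\},\qquad\phi=nP_0+uB-\bar n,\qquad\zeta=(U-u)B+\xi.$$

Then $\delta'=\phi+\zeta$. The noise $\zeta$ has mean zero and obeys the same conditional moment bounds as $\xi$. We claim that

$$\Lambda(\phi)\le(1-p)Z,\qquad\|u-\bar u-\delta L\|\le CZ.\tag{7}$$

If $n$ is good, both left sides vanish. Otherwise, $n-\beta\bar n$ is nonnegative and has mass $N(1-\beta)=Z$. Moreover,

$$\bar n+\phi=\beta\bar n+(n-\beta\bar n)\Big(P_0+\frac MNB\Big).$$

Coordinate $j$ of this vector is at least $\beta\bar n_j+pZ\ge(\beta+pZ/N)\bar n_j$. This proves the first bound. The second follows from $\|u-\bar u\|\le2Z$ and $\|\delta\|\le2Z$.

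By (7), $\Lambda(\delta')\le(1-p)\Lambda(\delta)+\Lambda(\zeta)$. Stationarity and Minkowski's inequality give

$$\mathbb E\|\delta\|^2\le CN.\tag{8}$$

**Step 2: The gap.** By (7), $\mathbb E[W_j\mid n]=b_j+O(\|\delta\|)$. Thus $\mathbb EW_j=b_j+O(\sqrt N)$. Taking $b=0$ and using (5), we see that the optimal reward is $Ny^*r+O(\sqrt N)$. Therefore, uniformly over all policies,

$$\operatorname{Gap}(\pi)=\sum_{j\ne s^*}\lambda_j\mathbb EW_j+O(\sqrt N).\tag{9}$$

This gives the stated gap of $\pi_b$.

**Step 3: Connecting entanglement to $Z$.** Put $\vartheta_j=\bar u_j/\bar n_j$. When $n_j\ge1$, put $t_j(n)=u_j/n_j-\vartheta_j$. In the definition of $E_i$, choose the kernel that moves by $P$ and then activates in state $j$ with probability $\vartheta_j$. This gives

$$E_i\le\mathbb E\sum_jP(j\mid x_i)\,\Big|\mathbb E[t_j(n')\mid\mathbf x,s_i'=j]\Big|.\tag{10}$$

We have the identity $\bar n_jt_j=(u_j-\vartheta_jn_j)-t_j\delta_j$. By (7), $u_j-\vartheta_jn_j=\ell_j(\delta)+O(Z)$, where $\ell_j(\delta)=(\delta L)_j-\vartheta_j\delta_j$ is linear. Since $|t_j|\le1$, the identity first shows that $|t_j|\le C\|\delta\|/N$. Substituting this back yields

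$$t_j(n)=\frac{\ell_j(\delta)}{\bar n_j}+O\Big(\frac ZN+\frac{\|\delta\|^2}{N^2}\Big).$$

The linear term has a small conditional mean, because

$$\mathbb E[\delta'\mid\mathbf x,s_i'=j]=\phi+(U-u)B+e_j-P(\cdot\mid x_i)=O(Z+1).$$

For the remainder, the sum over $j$ in (10) removes the conditioning on $s_i'$. Using stationarity and (8), we obtain

$$\mathcal E\le C(1+\mathbb EZ).\tag{11}$$

**Step 4: Bounding $\mathbb EZ$.** Let $F$ be the event that $n'$ is not good. By (7), $Z'\le(1-p)Z+\Lambda(\zeta)\mathbb 1_F$. Hence

$$p\,\mathbb EZ\le\mathbb E[\Lambda(\zeta)\mathbb 1_F].\tag{12}$$

For a constant $A$, let $G=\{Z\le A\sqrt N,\ \|\delta\|\le N^{3/4}\}$. This event is determined by $\mathbf x$. Markov's inequality and (8) give

$$\mathbb E[\Lambda(\zeta)\mathbb 1_{G^c}]\le C\sqrt N\Pr(G^c)\le\frac CA\,\mathbb EZ+C.$$

Fix $A$ so that the coefficient of $\mathbb EZ$ is at most $p/2$.

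On $G$, we have $\|Y-Ny^*\|=O(N^{3/4})$ and $\delta'=\xi+O(\sqrt N)$. The event $F$ means that one of the state-action counts prescribed by $\bar u+\delta'L$ is negative. The count at $o_j$ is $b_j+v_j(\delta')$, which is identically zero if $\sigma_j=0$. The counts at the other pairs are at least $cN-C\|\delta'\|$. By (6) and Hoeffding's inequality, uniformly on $G$,

$$\Pr(F\mid\mathbf x)\le\exp\big(-((1+\iota)^2-o(1))\,z^2/2\big).$$

Hölder's inequality then gives, on $G$,

$$\mathbb E[\Lambda(\zeta)\mathbb 1_F\mid\mathbf x]\le C_\iota\sqrt N\Pr(F\mid\mathbf x)^{1/(1+\iota)}=o\big(\sqrt Ne^{-z^2/2}\big)=o(\varepsilon_N).$$

So (12) yields $\mathbb EZ\le C+o(\varepsilon_N)$, and (11) completes the proof. ∎

### 4.2 Proof of the Upper Bounds in Theorem 1

Take $C_0$ large. By Theorem 2 and (3), $\pi_b$ eventually satisfies $\max(\mathcal E,\mathcal D)\le\varepsilon_N$. Since $\iota>0$ is arbitrary, the upper bound in part 1 follows.

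For part 2, activate a uniformly random set of $M$ agents. This policy has $\mathcal E=\mathcal D=0$ and gap $O(N)$. ∎

## 5. A Necessary Condition for Accurate Value Decomposition

We now show that the response $\delta\mapsto\delta L$ is forced. Write $\mathcal D_+=\mathcal D+1/N$.

**Theorem 3 (Rigidity).** Assume (R1)–(R3). There is $\eta>0$ such that every anonymous policy with $\mathbb EW\le\eta N$ has the following properties.

- **(a)** Some linear map $L_\pi:H\to H$ satisfies $\|L_\pi-L\|\le C/\sqrt N$ and $\mathbb E\|\hat U-\hat nL_\pi\|\le C\mathcal D_+$.
- **(b)** $\mathbb E\|\hat YP\|\le C(\mathcal D+1)$ and $\mathbb E\|\hat Y\|\le C(\mathcal D+\sqrt N)$.

The vector $\hat YP=\mathbb E[n'\mid\mathbf x]-\mathbb En$ is the predictable part of the next fluctuation.

The proof uses two lemmas. The first says that accurate local Q-values give accurate forecasts of the counts.

**Lemma 1.** Every anonymous policy satisfies $\mathbb E\|\mathbb E[Y'\mid\mathbf x]-YK^\pi\|\le C\mathcal D$.

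*Proof.* Fix $x\in\mathcal X$ and take $f=(I-\gamma K^\pi)\mathbb 1_x$. Then $\|f\|_\infty\le1$ and $q_f=\mathbb 1_x$. The error $\psi=Q_f-Y_x$ therefore has $\mathbb E|\psi|\le\mathcal D$. The Bellman equation gives

$$\psi-\gamma\,\mathbb E[\psi'\mid\mathbf x]=\gamma\big(\mathbb E[Y'_x\mid\mathbf x]-(YK^\pi)_x\big).$$

The left side has mean absolute value at most $(1+\gamma)\mathcal D$. Now sum over $x$. ∎

The second lemma says that $\theta_j(x)$ in (2) barely depends on $x$. Put $\bar\theta_j=\mathbb EU_j/\mathbb En_j$.

**Lemma 2.** Assume (R1). If $\eta$ is small enough, there is a constant $C_*$ such that every anonymous policy with $\mathbb EW\le\eta N$ satisfies, for all $j$,

$$\sum_x\mathbb EY_x\,\Big(|\theta_j(x)-\bar\theta_j|-\frac{C_*}{\sqrt N}\Big)^+\le C\mathcal D_+.$$

The reason is that an anonymous policy learns almost nothing about an agent's previous pair from the other agents' current states. Appendix B gives the proof, including the treatment of rare pairs.

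### 5.1 Proof of Theorem 3

**Step 1: Clipping the local kernel.** In (2), replace $\theta_j(x)$ by the nearest point of $[\bar\theta_j-C_*/\sqrt N,\ \bar\theta_j+C_*/\sqrt N]$. Call the resulting transition matrix $\tilde K$. Let $\bar K$ be the kernel (2) with $\theta_j(x)\equiv\bar\theta_j$. Lemmas 1 and 2 give

$$\|\tilde K-\bar K\|\le C/\sqrt N,\qquad\mathbb E\|\mathbb E[Y'\mid\mathbf x]-Y\tilde K\|\le C\mathcal D_+.\tag{13}$$

**Step 2: The budget holds at every horizon.** Let $\chi(s,a)=a$, so that $Y\chi=M$. By (13), Jensen's inequality and stationarity,

$$\mathbb E|Y\tilde K^{k+1}\chi-M|\le\mathbb E|Y\tilde K^k\chi-M|+C\mathcal D_+.$$

Induction and centering give

$$\mathbb E|\hat Y\tilde K^k\chi|\le C\mathcal D_+\qquad(1\le k\le d-1).\tag{14}$$

**Step 3: Observability.** Define $O:H\to\mathbb R^{d-1}$ by $\delta O=(\delta P_{\bar\theta}^{\,k-1}\bar\theta)_{k=1}^{d-1}$. By (5), $\bar\theta$ is within $C(\eta+1/N)$ of $\theta^*$. For small $\eta$, (R3) shows that $O$ is invertible with $\|O^{-1}\|\le C$.

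Since $\bar K^k\chi=PP_{\bar\theta}^{\,k-1}\bar\theta$, we have the linear identity

$$(\hat Y\bar K^k\chi)_{k=1}^{d-1}\,O^{-1}=\hat YP=\hat nP_0+\hat UB.$$

The vector $\hat Y$ is a linear function of $(\hat n,\hat U)\in H\times H$. Replacing $\bar K$ by $\tilde K$ on the left therefore gives $\hat n\tilde P_0+\hat U\tilde B$, where $\tilde P_0,\tilde B:H\to H$ are linear maps within $C/\sqrt N$ of $P_0,B$. By (14), this vector has mean norm at most $C\mathcal D_+$.

By (R2), $\tilde B$ has a bounded inverse. Part (a) follows with $L_\pi=-\tilde P_0\tilde B^{-1}$.

**Step 4: Combining the estimates.** We have

$$\hat YP=(\hat U-\hat nL)B.\tag{15}$$

Part (a) thus gives $\mathbb E\|\hat YP\|\le C\mathcal D_++CN^{-1/2}\,\mathbb E\|\hat n\|$. Equation (1) gives $\mathbb E\|\hat n\|\le\mathbb E\|\hat YP\|+C\sqrt N$. Together these yield $\mathbb E\|\hat YP\|\le C(\mathcal D+1)$ and $\mathbb E\|\hat n\|\le C(\mathcal D+\sqrt N)$. Part (a) then bounds $\hat U$, which proves (b). ∎

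### 5.2 Proof of the Lower Bounds in Theorem 1

**Part 1: Counts are nonnegative.** Suppose that the bound fails. By (3), there are $\iota\in(0,1/3)$ and anonymous policies, along a subsequence, with

$$\mathcal D\le C\varepsilon_N,\qquad \operatorname{Gap}\le(1-3\iota)\kappa z\sqrt N.$$

By (9), $\mathbb EW=O(\sqrt{N\log N})$, so Theorem 3 applies. Also by (9), along a further subsequence some fixed $j$ with $\sigma_j>0$ satisfies

$$\mathbb EW_j\le(1-2\iota)\sigma_jz\sqrt N.$$

By the definition of $v_j$, we have $|W_j-\mathbb EW_j-v_j(\hat n)|\le\|\hat U-\hat nL\|$. Since $W_j\ge0$, equation (15) and Theorem 3(b) give $\mathbb E(\mathbb EW_j+v_j(\hat n))^-\le C\varepsilon_N$. Apply this at the next period, where $\hat n'=\hat YP+\xi$:

$$\mathbb E\big(\mathbb EW_j+v_j(\hat YP)+v_j(\xi)\big)^-\le C\varepsilon_N.\tag{16}$$

By Theorem 3(b) and (5), the event

$$\big\{|v_j(\hat YP)|\le\sqrt N,\ \|Y-Ny^*\|\le N^{3/4}\big\}$$

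has probability tending to one. Suppose that it occurs and that $v_j(\xi)\le-(1-\iota)\sigma_jz\sqrt N$. Then the negative part in (16) is at least $(\iota\sigma_jz-1)\sqrt N\ge\sqrt N$. Hence (6) gives

$$\tfrac12\sqrt N\exp\big(-((1-\iota)^2+o(1))\,z^2/2\big)\le C\sqrt N\exp(-z^2/2).$$

This is impossible, because $z\to\infty$.

**Part 2: Counts are integers.** Take an anonymous policy with $\mathbb EW\le\eta N$. By (R4), some coordinate $((e_k-e_l)L)_j$ is at distance $2\omega>0$ from $\mathbb Z$. For large $N$, the same coordinate for $L_\pi$ is at distance at least $\omega$.

Let $T=\mathbb EU_j+(\hat n'L_\pi)_j$. Since $U_j'$ is an integer, Theorem 3(a) gives $\mathbb E\operatorname{dist}(T,\mathbb Z)\le C\mathcal D_+$.

Condition on $\mathbf x$ and on the next states of agents $2,\dots,N$. Agent 1 moves to each of $k$ and $l$ with probability at least $p$. The two resulting values of $T$ differ by $((e_k-e_l)L_\pi)_j$, so their distances to $\mathbb Z$ sum to at least $\omega$. Thus $p\omega\le C(\mathcal D+1/N)$, and so $\mathcal D\ge c$.

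For small $c_0$, either of $\mathcal D\le c_0$ and $\mathcal E\le c_0$ therefore forces $\mathbb EW>\eta N$. By (9), the gap is $\Omega(N)$. ∎

### 5.3 Comparison with a Myopic Approximation

**Corollary 2.** Under the assumptions of Theorem 3,

$$\max_{\|f\|_\infty\le1}\mathbb E\Big|Q_f(\mathbf x)-\sum_if(x_i)-\frac\gamma{1-\gamma}\mathbb E[Yf]\Big|\le C(\mathcal D+1).$$

*Proof.* We have $\|\hat Y\tilde K\|\le\|\hat YP\|+CN^{-1/2}\|\hat Y\|$. Centering (13) and using Theorem 3(b) gives $\mathbb E\|\mathbb E[\hat Y'\mid\mathbf x]\|\le C(\mathcal D+1)$. By Jensen's inequality and stationarity, the same bound holds for $\mathbb E[\hat Y^t\mid\mathbf x^0]$ for every $t\ge1$. Sum these bounds with weights $\gamma^t$. ∎

So if the Q-values vary by a large amount beyond the immediate reward, then for some reward local TD learning makes an error of at least that order.

## 6. A Lower Bound for Arbitrary Policies

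Consider states $\{-1,+1\}$ that persist with probability $3/4$ under either action. Let $\alpha=1/4$ and $r(s,a)=a\,\mathbb 1\{s=+1\}$. Here $B=0$, so (R2) fails.

The policy that gives priority to state $+1$ is optimal. It is non-degenerate and has a uniform global attractor. Hence it has $\mathcal E=O(\sqrt N)$ by Theorem 7 of Chen and Peng (2025).

**Theorem 4.** In this instance, every policy, anonymous or not, satisfies

$$\operatorname{Gap}+\sqrt{N\log N}\;\mathcal E\ge cN.$$

Thus no asymptotically optimal policy improves the exponent $1/2$ here. In particular, (R2) cannot be dropped from the construction.

The proof is in Appendix C, and its idea is as follows. An exact budget forces actions to be negatively correlated with other agents' states. A weakly entangled agent can supply much of this correlation only by letting one other agent's state dictate its action. Such an agent wastes budget with constant probability.

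## 7. Conclusion

For almost every restless bandit and anonymous policies, the $\sqrt N$ bounds of Chen and Peng are tight at gap $O(\sqrt N)$. A gap of $(\kappa+o(1))\sqrt{N\log N}$ reduces both total entanglement and decomposition error to a constant. Integrality prevents any further improvement in order at sublinear gap.

We have not determined the trade-off for policies that use agent labels on regular instances. We also do not know whether the logarithm in Theorem 4 is needed. Inequality budgets and larger action sets give the policy more freedom, and may have a different price.

## References

- Adelman D, Mersereau AJ (2008) Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* 56(3).
- Chen S, Peng T (2025) Multi-agent Markov entanglement. *NeurIPS 38*. Theorem numbers refer to arXiv:2506.02385.
- Friedgut E, Kalai G, Naor A (2002) Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29(3).
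- Gast N, Gaujal B, Yan C (2023) Exponential asymptotic optimality of Whittle index policy. *Queueing Systems* 104.
- Gast N, Gaujal B, Yan C (2024) Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. *Mathematics of Operations Research* 49(4).
- Goldsztajn D, Avrachenkov K (2024) Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751.
- Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Operations Research* 29(3).
- Hong Y, Xie Q, Chen Y, Wang W (2024) Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
- Hong Y, Zhang X, Xie Q, Chen Y, Wang W (2026) Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
- Kalman RE (1960) On the general theory of control systems. *Proceedings of the First IFAC Congress*.
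- Stout WF (1974) *Almost Sure Convergence*. Academic Press.
- Weber RR, Weiss G (1990) On an index policy for restless bandits. *Journal of Applied Probability* 27(3).
- Whittle P (1988) Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability* 25(A).
- Yan C (2024) An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913.

## Appendix A. Proof of Proposition 1

Almost every $P$ has $p>0$. Let $J$ be the $d\times d$ matrix with all entries $1/d$.

**(R1).** For fixed $(P,\alpha)$ and almost every $r$, the optimum is a unique vertex. It has at most $d+1$ positive entries, and at least one in each state. It has only $d$ only if $\alpha$ equals the activation rate of one of the $2^d$ deterministic single-agent policies.

**(R2) and (R4).** Take $P_a=(1-t_a)J+t_aI$ with distinct $t_0,t_1\in(0,1)$. On $H$, we then have $B=(t_1-t_0)I$ and $L=\frac{t_0}{t_0-t_1}I$. So $\det(B|_H)$ is a nonzero polynomial in $P$, and $((e_1-e_2)L)_1$ is a nonconstant rational function of $P$. The zero set of the first and the integer level sets of the second are null.

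**(R3).** Fix $s^*$ and the actions used in the other states. There are finitely many such choices. Let $\tau=\theta_{s^*}\in(0,1)$. The determinant in (R3) is a polynomial in $(P,\tau)$, and we show that it is nonzero.

Since $\theta$ is nonconstant, there is a basis $\mathbf 1,g_1=\theta,g_2,\dots,g_{d-1}$. Define a matrix $A$ by $A\mathbf 1=0$, $Ag_k=g_{k+1}$ for $k<d-1$, and $Ag_{d-1}=0$. Take $P_0=P_1=J+tA$ with $t>0$ small. Then $P_\theta^k\theta$ equals $t^kg_{k+1}$ up to a multiple of $\mathbf 1$, so the determinant does not vanish.

The bad pairs $(P,\tau)$ thus form a null set. The stationary activation rate $\alpha(P,\tau)$ is smooth. Hence the image of this set under $(P,\tau)\mapsto(P,\alpha(P,\tau))$ is also null. ∎

## Appendix B. Proof of Lemma 2

Fix $j$. Write $\theta(x)=\theta_j(x)$ and $h_i=\Pr(a_i'=1\mid\mathbf x,s_i'=j)$.

**Step 1: All agents face nearly the same odds.** We claim that, for all $\mathbf x$ and all agents $i,l$,

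$$|h_i-h_l|\le C/\sqrt N.\tag{17}$$

By anonymity, an agent in state $j$ is activated with a probability $g(n)$ that depends only on the counts. Let $X$ be the next-state counts of the agents other than $i$ and $l$. Given $\mathbf x$,

$$h_i=\mathbb E\,g(e_j+e_{s_l'}+X),\qquad h_l=\mathbb E\,g(e_j+e_{s_i'}+X).$$

It suffices to bound the total variation distance between $X+e_k$ and $X+e_{k'}$ for $k\ne k'$.

Each transition law is a mixture that gives weight $2p$ to the uniform law on $\{k,k'\}$. Condition on which agents use this component, and on the outcomes of the others. If $m$ agents use it, we are comparing $\operatorname{Bin}(m,1/2)$ with its shift by one. Their distance is the largest atom, which is at most $(m+1)^{-1/2}$. Since $m\sim\operatorname{Bin}(N-2,2p)$,

$$\mathbb E(m+1)^{-1/2}\le\big(\mathbb E(m+1)^{-1}\big)^{1/2}\le(2p(N-1))^{-1/2}.$$

This proves (17).

**Step 2: An inequality for level sets.** Put $w_x=Y_xP(j\mid x)$ and $w=\sum_xw_x\in[pN,N]$. Define

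$$h=\frac1w\sum_iP(j\mid x_i)h_i,\qquad\tilde h=\frac1w\sum_xw_x\theta(x).$$

The definition of $K^\pi$ gives $\theta(x)\,\mathbb Ew_x=\mathbb E\sum_{i:x_i=x}P(j\mid x)h_i$. By (17),

$$|\mathbb E[w_x(\theta(x)-h)]|\le CN^{-1/2}\,\mathbb EY_x.$$

Lemma 1, at coordinate $(j,1)$, gives $\mathbb E[w|h-\tilde h|]\le C\mathcal D$.

Let $\mathcal A=\{x:\theta(x)>t\}$ for some $t$. By antisymmetry,

$$\sum_{x\in\mathcal A}w_x(\theta(x)-\tilde h)=\sum_{x\in\mathcal A,\ \tilde x\notin\mathcal A}\frac{w_xw_{\tilde x}}w\big(\theta(x)-\theta(\tilde x)\big).$$

Every term on the right is nonnegative, and $w_xw_{\tilde x}/w\ge p^2Y_xY_{\tilde x}/N$. Taking expectations gives a constant $C_1$ with

$$\sum_{x\in\mathcal A,\ \tilde x\notin\mathcal A}\frac{\mathbb E[Y_xY_{\tilde x}]}N\,|\theta(x)-\theta(\tilde x)|\le C_1\Big(\mathcal D+\frac1{\sqrt N}\sum_{x\in\mathcal A}\mathbb EY_x\Big).\tag{18}$$

Reversing signs proves (18) for sets $\mathcal A=\{\theta<t\}$ as well.

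Given the previous period, each $n_k$ has mean at least $pN$. Hoeffding's inequality gives $\Pr(n_k<pN/2)\le e^{-p^2N/2}$. Hence, for all $x$ and $k$,

$$\frac{\mathbb E[Y_xn_k]}N\ge\frac p2\,\mathbb EY_x-\frac1N.\tag{19}$$

**Step 3: The two pairs at $s^*$.** Fix a state $k\ne s^*$, and let $x_0$ be the pair at $k$ that is not wrong. Then $Y_{x_0}\ge n_k-W$. For $x=(s^*,a)$ and small $\eta$, (19) and (5) give

$$\frac{\mathbb E[Y_xY_{x_0}]}N\ge\frac p2\,\mathbb EY_x-\frac1N-\mathbb EW\ge cN.$$

If $\theta(x)\ne\theta(x_0)$, apply (18) to a level set that separates them. In either case,

$$|\theta(s^*,a)-\theta(x_0)|\le C\big(\mathcal D/N+N^{-1/2}\big)\qquad(a=0,1).\tag{20}$$

**Step 4: All other pairs.** Let $t_1=\max_a\theta(s^*,a)$, and take

$$\mathcal A=\Big\{x:\theta(x)>t_1+\frac{4C_1}{p\sqrt N}\Big\}.$$

In (18), keep only the terms with $\tilde x\in\{(s^*,0),(s^*,1)\}$. Their counts sum to $n_{s^*}$, so (19) gives

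$$\sum_{x\in\mathcal A}\Big(\frac p2\,\mathbb EY_x-\frac1N\Big)(\theta(x)-t_1)\le C_1\mathcal D+\frac p4\sum_{x\in\mathcal A}\mathbb EY_x\,(\theta(x)-t_1).$$

Thus $\sum_{x\in\mathcal A}\mathbb EY_x(\theta(x)-t_1)\le C\mathcal D_+$. The same argument applies below $\min_a\theta(s^*,a)$. Combining these bounds with (20) and $\sum_x\mathbb EY_x=N$, we obtain

$$\sum_x\mathbb EY_x\Big(|\theta(x)-\theta(x_0)|-\frac C{\sqrt N}\Big)^+\le C\mathcal D_+.\tag{21}$$

By stationarity, $\bar\theta_j$ is the average of $\theta(x)$ with weights $\mathbb Ew_x$. These weights sum to at least $pN$. So (21) gives $|\bar\theta_j-\theta(x_0)|\le C(N^{-1/2}+\mathcal D_+/N)$. We may therefore replace $\theta(x_0)$ by $\bar\theta_j$ in (21), after enlarging the constants. ∎

## Appendix C. Proof of Theorem 4

We use the following theorem of Friedgut, Kalai and Naor (2002). Suppose that $F:\{-1,1\}^m\to\{0,1\}$ has total squared Fourier weight at most $\epsilon$ in degrees two and higher. Then $\Pr(F\ne F_0)\le C\epsilon$ for some $F_0\in\{0,\,1,\,(1\pm s_l)/2\}$. Here the measure is uniform and $C$ is an absolute constant.

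**Step 1: What weak entanglement implies.** Under every policy, the stationary states are independent and uniform. Fix an agent $i$, and put

$$g^k(\mathbf s_{-i})=\pi(a_i=1\mid s_i=k,\mathbf s_{-i}),\qquad S_i=\sum_{l\ne i}s_l,\qquad\omega_i=\Pr(s_i=-1,a_i=1).$$

Let $T$ be the transition operator of the other agents. It multiplies the Fourier part of degree $m$ by $2^{-m}$. We have $\Pr(x_i'=(j,1)\mid\mathbf x)=P(j\mid s_i)\,Tg^j(\mathbf s_{-i})$.

Test the optimal kernel in the definition of $E_i$ against $\mathbb 1_{(j,1)}$. Then condition on $s_i=k$ and divide by $P(j\mid k)\ge1/4$. For each $j,k$, this gives numbers $t_0,t_1$ with

$$\mathbb E\big[(1-g^k)|Tg^j-t_0|+g^k|Tg^j-t_1|\big]\le\epsilon:=16E_i.\tag{22}$$

By clipping, we may take $t_0,t_1\in[0,1]$.

Put $\ell=3\sqrt{N\log N}$. For any function with $|\psi|\le1$, Hoeffding's inequality gives

$$|\mathbb E[\psi S_i]|\le\ell\,\mathbb E|\psi|+1/N.\tag{23}$$

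**Step 2: One agent's correlation with the others.** Fix $j$ and write $g=g^j$. We claim that

$$|\mathbb E[gS_i]|\le C(\omega_i+\ell E_i+1/N).\tag{24}$$

Use (22) with $k=j$, and put $\tau=t_1-t_0$. The function $\psi=Tg-t_0-\tau g$ satisfies $|\psi|\le1$ and $\mathbb E|\psi|\le\epsilon$. Also, $\mathbb E[\psi S_i]=(\frac12-\tau)\,\mathbb E[gS_i]$. If $|\tau-\frac12|\ge\frac18$, then (23) proves the claim.

Otherwise $\tau>3/8$, so $|2^{-m}-\tau|\ge1/8$ for all $m\ge2$. The Fourier weight of $g$ in these degrees is then at most $64\,\mathbb E\psi^2\le64\epsilon$.

The triangle inequality in (22) gives $\tau\,\mathbb E\min(g,1-g)\le\epsilon$. Thus $F=\mathbb 1\{g\ge1/2\}$ has $\mathbb E(F-g)^2\le\mathbb E|F-g|\le3\epsilon$. Its weight in degrees two and higher is therefore at most $C\epsilon$. The Friedgut–Kalai–Naor theorem gives $F_0$ with $\mathbb E|g-F_0|\le C\epsilon$. By (23),

$$|\mathbb E[gS_i]|\le|\mathbb E[F_0S_i]|+C\ell\epsilon+1/N.$$

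If $F_0$ is constant, the first term vanishes and (24) follows.

Otherwise the first term equals $1/2$, and $TF_0=\frac12\pm\frac14s_l$ is at $L^1$ distance at least $1/4$ from every constant. Now use (22) with $k=-1$. For this $k$ we have $\mathbb Eg^k=2\omega_i$, so $Tg$ is within $\epsilon+2\omega_i$ of a constant in $L^1$. Since $T$ is an $L^1$ contraction, $1/4\le C\epsilon+2\omega_i$. This bounds the first term by $C(\epsilon+\omega_i)$ and proves (24).

**Step 3: Summing over agents.** Put $\omega=\sum_i\omega_i$. Since $\sum_ia_i=M$,

$$0=\mathbb E\Big[\sum_ia_i\sum_ls_l\Big]=M-2\omega+\sum_i\mathbb E[a_iS_i].$$

Each $\mathbb E[a_iS_i]$ is the average of the two correlations bounded in (24). Therefore $M\le C(\omega+\ell\,\mathcal E+1)$.

Finally, $R(\pi)=M-\omega$, while the priority policy earns at least $M-1$ for large $N$. Thus $\omega\le\operatorname{Gap}+1$, and the theorem follows. ∎
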